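# The Label Complexity of Set Stability in High-Dimensional Location–Scale Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Min, Peng and Zou (2026) stabilize the size of conformal prediction sets using a source model, $m$ unlabeled covariates and a coverage tolerance $\tau$. We determine, up to constant factors, how many target labels $n$ remain necessary. Consider a heteroscedastic location–scale model with $d$ independent noise coordinates, under regularity conditions on the scale and the noise. Let $d$ be large and $\tau$ small, and let the source describe the target exactly. A method with distribution-free coverage at least $1-\alpha-\tau$ can keep its set size concentrated at the oracle size if and only if
$$
n+m\gtrsim\frac{d^2}{1+d\tau}\qquad\text{and}\qquad n\gtrsim\frac{d^2}{(1+d\tau)(\sqrt d+d\tau)} .
$$
For fixed $\tau$ and enough unlabeled data, order $\tau^{-2}$ labels therefore suffice in every large dimension. The selection rule of Min et al. needs order $d/\tau$ labels, however large $m$ is. The lower bound covers prediction sets of any shape, and an explicit threshold rule attains it.

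## 1 Introduction

Conformal prediction (Vovk et al., 2005) turns a calibration sample $\mathcal L_n=\{(X_i,Y_i)\}_{i=1}^n$ into a set $\widehat C(X_{n+1})$ that contains a new response with prescribed probability. The size of this set depends on the sample that happened to be drawn. Writing $\mathcal D$ for the data, Min et al. (2026) measure this dependence by the ***set stability***
$$
\operatorname{Var}(L(\widehat C)),\qquad L(\widehat C)=\mathbb E\{|\widehat C(X_{n+1})|\mid\mathcal D\}.
$$

Their method, StCP, combines a source-trained model with unlabeled target covariates $\mathcal U_m$. Under regularity conditions its variance is $O(m^{-1}+\{n(1+\lambda)^2\}^{-1})$, where $\lambda$ is the weight given to the source. To obtain coverage without trusting the source, they select $\lambda$ so that the threshold lies between the empirical score quantiles at levels $1-\alpha\pm\tau$.

The purpose of these devices is to save labels, and we ask how many can be saved. A variance rate for a fixed distribution does not answer this, because its constant contains the sensitivity of set size to the threshold. When the response is a $d$-dimensional trajectory or image, a fixed relative change in the radius changes the volume by a factor exponential in $d$. Very rare calibration samples can then dominate the variance.

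We therefore study the ***label complexity***: the least $n$ for which some valid method has size concentrated at the oracle size. In the location–scale model of Section 5, with large $d$, small $\tau$ and an exact source, it has the following order.

| | no unlabeled data | enough unlabeled data |
|---|---|---|
| $\tau=0$ | $d^2$ | $d^{3/2}$ |
| $d^{-1}\le\tau\le d^{-1/2}$ | $d/\tau$ | $\sqrt d/\tau$ |
| $\tau\ge d^{-1/2}$ | $d/\tau$ | $1/\tau^2$ |

Tolerance alone or unlabeled data alone leaves a polynomial dependence on dimension. Together they remove it. We make three contributions.

(i) We construct an ***offset guard***, a lower limit on the threshold that gives coverage at least $1-\alpha-\tau$ for every target law and every source. Under a two-scale condition on the score, it preserves stability at the sample sizes above.

(ii) Under the same condition on the log-density score, we prove matching lower bounds for all valid methods, including those designed with full knowledge of the target law.

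(iii) We show that a rule whose threshold stays above the empirical quantile of the labeled scores cannot improve on the first column of the table. At fixed tolerance, such rules lose a factor of order $d$ in labels.

### 1.1 Related Works

**Set stability and auxiliary data:** The criterion and setting are those of Min et al. (2026). Bashari et al. (2026) also protect an auxiliary-data procedure by a guardrail computed from real data at a relaxed level. Wang et al. (2026) derive the limiting variance of set size under moment calibration with unlabeled data. Their limits concern a fixed distribution, whereas our bounds are non-asymptotic and uniform in the dimension.

**Optimality and lower bounds:** Level sets of the conditional density minimize average size (Sadinle et al., 2019). Tibshirani et al. (2026) prove optimality of the corresponding conformal set among methods valid under exchangeability. Ohn (2026) gives minimax rates for highest-density sets, and Papamichalis et al. (2026) give lower bounds for replicable thresholds. We know of no earlier characterization of the joint requirement on $n$, $m$, $\tau$ and $d$. Our lower bound follows the change-of-measure approach to bias–variance inequalities (Derumigny and Schmidt-Hieber, 2023).

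**Semi-supervised calibration:** The guard builds on prediction-powered inference (Angelopoulos et al., 2023) and is closest to the risk-control method of Einbinder et al. (2025). Choosing the last crossing of a risk bound comes from Bates et al. (2021). The quadratic correction is standard in betting confidence bounds (Waudby-Smith and Ramdas, 2024). The added ingredient is an offset in the prediction, without which the dimension dependence returns (Remark 5.2).

## 2 Formulation and Motivation

Let $P=P_X\times P_{Y\mid X}$ be the target law on $\mathcal X\times\mathbb R^d$, with conditional density $f$. Put $N=n+m$. Throughout, $\alpha\in(0,1)$, $0\le\tau\le1/2$ and $\alpha+\tau<1$.

A *method* is any measurable rule that builds $\widehat C(\cdot)$ from $\mathcal L_n$, $\mathcal U_m$ and an independent random seed. As in Min et al. (2026), the source information is held fixed. We regard it as part of the method, which may therefore depend on $P$ itself.

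A method is ***$\tau$-valid*** if, for every law $Q$,
$$
\mathbb P_Q\bigl(Y_{n+1}\in\widehat C(X_{n+1})\bigr)\ge1-\alpha-\tau .
$$
Here the labeled and test pairs are i.i.d. from $Q$, and the unlabeled covariates are drawn independently from $Q_X$.

For a score $S:\mathcal X\times\mathbb R^d\to[-\infty,\infty]$, define
$$
r_Q(q)=Q(S>q),\qquad L_0(q)=\mathbb E_{P_X}\bigl|\{y:S(X,y)\le q\}\bigr| .
$$
Let $t$ solve $r_P(t)=\alpha$, and call $\ell=L_0(t)$ the *oracle size*. For $S=-\log f$, it is the least average size of a set with coverage $1-\alpha$ under $P$.

Variance alone can be reduced by inflating the set, so we control it together with the mean:
$$
\mathcal R(\widehat C)=\mathbb E_P\{L(\widehat C)/\ell-1\}^2
=\frac{\operatorname{Var}_P(L(\widehat C))+\{\mathbb E_PL(\widehat C)-\ell\}^2}{\ell^2}.
$$

To see what governs $\mathcal R$, take
$$
Y=\mu(X)+\sigma(X)\varepsilon,\tag{1}
$$
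where $\varepsilon$ is independent of $X$ and has i.i.d. coordinates. Then $-\log f(Y\mid X)=h(X)+\xi$. The conditional entropy $h(x)=d\log\sigma(x)+\text{const}$ varies on the scale $d$ and can be evaluated without a label. The centered remainder $\xi$ varies only on the scale $\sqrt d$. An efficient method should spend its labels on $\xi$ alone, while remaining valid if this decomposition is wrong.

## 3 Methodology

Let $q_0$ be the threshold one would use if the source were trusted. We call it the *anchor*. It may be a constant or depend on the data, as an StCP threshold does. Let $\widehat h:\mathcal X\to\mathbb R$ be a source-based prediction of the score.

We deliberately overpredict by an offset $w\ge0$ and correct the prediction using the labels. For all $N$ covariates $x_j$ and all $n$ labeled pairs, put
$$
I_j(q)=\mathbb I\{\widehat h(x_j)+w>q\},\qquad
D_i(q)=\mathbb I\{S(X_i,Y_i)>q\}-\mathbb I\{\widehat h(X_i)+w>q\}.
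$$

**Algorithm 1 (Offset guard).**

*Input:* $\mathcal L_n$, $\mathcal U_m$, $S$, $\widehat h$, $q_0$, $\alpha$, $\tau$, and constants $w\ge0$, $\rho\in(0,1/2]$.

1. Form $U(q)=N^{-1}\sum_{j=1}^NI_j(q)+n^{-1}\sum_{i=1}^n\{D_i(q)+\rho D_i(q)^2\}$.
2. Set $\delta=2N^{-1/2}+2/(n\rho)$ and $b=\alpha+\tau-\delta$.
3. Compute $\widehat q_G=\sup\{q\in\mathbb R:U(q)>b\}$ and $\widehat q=\max\{q_0,\widehat q_G\}$.

*Return:* $\widehat C_G(x)=\{y:S(x,y)\le\widehat q\}$.

The function $U$ has at most $N+n$ jumps, so $\widehat q_G$ can be found by sorting. A label contributes a positive correction only if its score exceeds its prediction by more than $w$. In model (1), with $w$ proportional to $d$, this has exponentially small probability.

## 4 Theoretical Analysis

We begin with coverage, which needs no condition on the source or the target.

**Theorem 4.1.** *For all inputs, Algorithm 1 is $\tau$-valid. Moreover, $\mathbb E_Q\max\{r_Q(\widehat q_G),b\}\le\alpha+\tau$ for every $Q$.*

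Stability depends on the spread $H$ of the predictable part of the score and the spread $s$ of the remainder.

**Assumption 4.2.** Under $P$, $S(X,Y)=h(X)+\xi$. For some $\Lambda\ge1$ and $H,s>0$:

(i) $\xi$ is centered and independent of $X$. The function $\psi(\eta)=\log\mathbb Ee^{\eta\xi}$ is finite on a neighborhood of $[-1/4,1/4]$, and $s^2/\Lambda\le\psi''\le s^2$ on that interval.

(ii) $|h(X)-t|\le\Lambda H$ almost surely. The variable $h(X)$ has a density that is at most $\Lambda/H$ everywhere and at least $1/(\Lambda H)$ on $[t-H,t+H]$.

(iii) $4\le4s\le H\le\Lambda s^2$.

(iv) $0<\ell<\infty$, and $|L_0(t+u)/\ell-1|\le\Lambda(e^{|u|}-1)$ for all $u\in\mathbb R$.

For $S=-\log f$, part (iv) follows from the others after enlarging $\Lambda$ (Lemma B.1). Appendix A verifies the assumption in model (1). Below, $c$ and $C$ are positive constants that depend only on $\alpha$ and $\Lambda$ and may change between occurrences.

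The critical sample sizes are
$$
N_*=\frac{H^2}{W},\qquad n_*=\frac{Hs^2}{W(s+W)},\qquad\text{where }W=1+H\tau .
$$
Note that $n_*\le N_*/4$. Given $B\ge1$, we tune the guard by
$$
a=\begin{cases}B^{-1/2},&H\tau\le1,\\ B^{-1/3},&H\tau>1,\end{cases}
\qquad w=aW,\qquad \rho=\frac{w}{2(s+w)} .\tag{2}
$$

**Theorem 4.3.** *Suppose Assumption 4.2 holds, $B\ge C$, $n+m\ge BN_*$ and $n\ge Bn_*$. Use the tuning (2) and any $\widehat h$ with $|\widehat h-h|\le w/4$. Then*
$$
\mathcal R(\widehat C_G)\le\mathbb E_P\{L_0(q_0)/\ell-1\}^2+C/B .
$$
*The first term vanishes for $q_0=t$. It is at most $C/B$ if $m\ge BH^2$ and $q_0$ is the $(1-\alpha)$-quantile of $m^{-1}\sum_{x\in\mathcal U_m}F_{S\mid X}(\cdot\mid x)$, where $F_{S\mid X}$ is the true conditional distribution function.*

The second anchor is the direct plug-in of Min et al. (2026), taken at level $1-\alpha$. Thus the same number of labels suffices under arbitrary covariate shift, provided the source has the correct conditional law, the order of $H$ is known and $m\gtrsim H^2$.

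Next we show that both sample-size conditions are necessary. Write $\operatorname{med}$ and $\operatorname{sd}$ for a median and the standard deviation under $P$, with $\operatorname{sd}=\infty$ if the second moment is infinite.

**Theorem 4.4.** *Suppose Assumption 4.2 holds for $S=-\log f$, and $\tau+H^{-1}\le c$. Let $0<B\le c$, and suppose that $n+m\le BN_*$ or $n\le Bn_*$. Then every $\tau$-valid method satisfies*
$$
\operatorname{med}(L(\widehat C))+\operatorname{sd}(L(\widehat C))\ \ge\ \mathbb E_PL(\widehat C)\ \ge\ \ell\exp\bigl(c\min\{H,\,W/\sqrt B\}\bigr).\tag{3}
$$
*When $n\le Bn_*$, this holds even if coverage is required only for laws with covariate marginal $P_X$.*

Below the threshold, a method whose typical size is near $\ell$ must therefore have a large variance. At fixed $\tau>0$, its relative variance is exponential in $H$.

The theorem also limits the selection rule in Section 3.1 of Min et al. (2026), whose threshold is never below an empirical quantile.

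**Corollary 4.5.** *Suppose Assumption 4.2 holds for $-\log f$. Let $S'$ be any pre-trained score, and let $q_L$ be its $\lceil n(1-\alpha-\tau)\rceil$-th smallest calibration value. Suppose that*
$$
\tau+(n+1)^{-1}+H^{-1}\le c\qquad\text{and}\qquad B:=n/N_*+H^{-1}\le c .
$$
*Then, for every $m$, (3) holds for each method whose set contains $\{y:S'(x,y)\le q_L\}$.*

This failure comes from rare samples. If $n\tau^2\ge1$ and $S'=-\log f$, Hoeffding's inequality shows that the threshold $\max\{t,q_L\}$ gives median size exactly $\ell$.

The selection rule also bounds coverage from above. The guard can do the same when $n\gtrsim\tau^{-2}$.

**Proposition 4.6.** *Let $0<\tau<\alpha$ and $n\tau^2\ge4$. Run Algorithm 1 with tolerance $\tau/2$, and suppose $\delta\le\tau/2$. Replace $\widehat q$ by $\min\{\widehat q,q_U\}$, where $q_U$ is the $\lceil n(1-\alpha+\tau)\rceil$-th smallest calibration score. The resulting method is $\tau$-valid. In the absence of ties, its coverage is at most $1-\alpha+\tau+(n+1)^{-1}$. The replacement increases $\mathcal R$ by at most $e^{-2n\tau^2}$.*

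In the setting of Theorem 4.3, the condition $\delta\le\tau/2$ holds whenever $H\tau\ge1$ and $B\ge C$, by (6) below.

## 5 Application to Location–Scale Models

Consider model (1), with the laws of $\sigma(X)$ and $\varepsilon_1$ fixed as $d$ grows. Let $f_1$ be the density of $\varepsilon_1$. We impose two conditions.

- **Scale.** The variable $\log\sigma(X)$ is bounded. It has a bounded density, which is bounded away from zero near its $(1-\alpha)$-quantile.
- **Noise.** The variable $-\log f_1(\varepsilon_1)$ is nonconstant, and its moment generating function is finite on a neighborhood of $[-1/4,1/4]$. Gaussian and Laplace noise qualify.

**Corollary 5.1.** *Under these conditions, let $\ell$ be the least average size at coverage $1-\alpha$. There are positive constants $c,C,\tau_0,d_0$, depending only on $\alpha$ and the two laws, such that the following holds for $d\ge d_0$ and $0\le\tau\le\tau_0$. Put*
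$$
N_d=\frac{d^2}{1+d\tau},\qquad n_d=\frac{d^2}{(1+d\tau)(\sqrt d+d\tau)} .
$$
*If $n+m\ge CN_d$ and $n\ge Cn_d$, then Algorithm 1 with $S=-\log f$, $\widehat h=h$, $q_0=t$ and tuning (2) has $\mathcal R\le1/10$. If $n+m\le cN_d$ or $n\le cn_d$, then every $\tau$-valid method has $\mathcal R\ge10$.*

This gives the table in Section 1. For $\tau\ge d^{-1/2}$ we have $n_d\asymp\tau^{-2}$, so Proposition 4.6 supplies two-sided coverage at the same order of sample sizes.

**Remark 5.2 (The offset is needed).** Take Gaussian noise, $S=-\log f$, $\widehat h=h$ and $w=0$. At $q=t+H/2$, a labeled point satisfies $h\le q<S$ with probability at least $c/\sqrt d$. If all $n$ points do, then $U(q)\ge1>b$ and $\widehat q_G\ge q$. Lemma B.1 gives $L_0(q)\ge ce^{H/2}\ell$, so
$$
\mathbb E_PL(\widehat C_G)\ge c\,e^{H/2}(c/\sqrt d)^n\,\ell .
$$
Without the offset, the algorithm needs at least order $d/\log d$ labels, for every $m$.

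**Remark 5.3 (An approximate source).** For Gaussian noise, Theorem 4.3 also applies to the residual score $d\log\|y-\mu(x)\|$, with its own oracle size. For fixed $B$ and $\tau>0$, the guard then needs only a scale estimate with $|\log\widehat\sigma-\log\sigma|\le c\tau B^{-1/3}$. This accuracy does not have to improve with $d$. Errors in the anchor enter separately, through the first term of the theorem.

## 6 Conclusion

Under Assumption 4.2 for the log-density score, stability at the oracle size has two separate costs: order $N_*$ covariates and order $n_*$ labels. Guarding the threshold by an empirical quantile pays both costs in labels. The offset guard pays the first with unlabeled data, and no valid method improves on either order. We have not determined the sharp constants. The results concern marginal coverage, and the corresponding problem under conditional coverage constraints is not addressed here.

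## Appendix A. Verification of Assumption 4.2

**Log-density score.** In the model of Section 5, let $e_1=-\mathbb E\log f_1(\varepsilon_1)$. Then $h(x)=d\{\log\sigma(x)+e_1\}$, and $\xi$ is a sum of $d$ centered i.i.d. variables independent of $X$. Hence $\psi=d\psi_1$, where $\psi_1''$ is continuous and positive on $[-1/4,1/4]$. Part (i) holds with $s^2=d\max_{[-1/4,1/4]}\psi_1''$.

Let $z$ be the $(1-\alpha)$-quantile of $\log\sigma(X)$. Choose $k>0$ such that the density is bounded below on $[z-2k,z+2k]$. Since $\xi/d\to0$ in probability, $t/d\to z+e_1$. For large $d$, parts (ii) and (iii) therefore hold with $H=kd$ and $\Lambda$ independent of $d$. Part (iv) follows from Lemma B.1(c).

Substituting $H\asymp d$ and $s\asymp\sqrt d$ in Theorems 4.3 and 4.4 proves Corollary 5.1.

**Residual score.** For Gaussian noise and $S=d\log\|y-\mu(x)\|$, the remainder is $\xi=(d/2)(\log\chi_d^2-\mathbb E\log\chi_d^2)$. Thus
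$$
\psi''(\eta)=(d^2/4)\,(\log\Gamma)''\bigl(d(1+\eta)/2\bigr)\asymp d\qquad(|\eta|\le1/4).
$$
Again $h=d\log\sigma+\text{const}$, so (ii) and (iii) follow as above. Part (iv) holds because $L_0(q)$ is proportional to $e^q$.

## Appendix B. Lemmas and Proofs

### B.1 Preliminary Lemmas

**Lemma B.1.** *Suppose Assumption 4.2(i)–(iii) holds.*

*(a) The score has a density that is at most $\Lambda/H$ everywhere and at least $3/(4\Lambda H)$ on $[t-H/2,t+H/2]$.*

*(b) For $x\ge0$, $\mathbb P(\xi>x)\le\exp(-\min\{x^2/(2s^2),x/8\})$. For $0\le x\le H$, $\mathbb E(\xi-x)_+\le s\exp\{-x^2/(16\Lambda s^2)\}$.*

*(c) If $S=-\log f$, then $L_0(q)=\mathbb E[e^S\mathbb I\{S\le q\}]$ and $e^t/(2\Lambda H)\le\ell\le\Lambda e^t/H$. Assumption 4.2(iv) holds with constant $2\Lambda^2$.*

*Proof.* (a) The density is $q\mapsto\mathbb Ep_h(q-\xi)$, where $p_h$ is the density of $h(X)$. Chebyshev's inequality gives $\mathbb P(|\xi|\le H/2)\ge3/4$.

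(b) We have $\psi(\eta)\le\eta^2s^2/2$ for $|\eta|\le1/4$. Apply Chernoff's bound with $\eta=\min\{x/s^2,1/4\}$. The second claim follows from $\mathbb E(\xi-x)_+\le s\,\mathbb P(\xi>x)^{1/2}$ and $x\le\Lambda s^2$.

(c) The identity holds because $fe^S=1$ on $\{S\le q\}$. Part (a) gives the upper bound on $\ell$. Integrating over $[t-2,t]$ gives the lower bound, since $H/2\ge2$. Finally, $|L_0(t+u)-\ell|\le(\Lambda/H)e^t|e^u-1|$. ∎

The next lemma gives two ways to raise the miscoverage of the oracle set. The second cannot be detected from unlabeled data.

**Lemma B.2.** *Suppose Assumption 4.2 holds for $S=-\log f$. There is $c_1=c_1(\alpha,\Lambda)>0$ such that, for each $0<\Delta\le H/(8\Lambda^2)$, there are laws $Q_1,Q_2$ with the following properties.*

*(a) Both satisfy $Q(S>t)\ge\alpha+c_1\Delta/H$.*

*(b) Under both, $S$ has density at most $2\Lambda/H$. For $u\ge0$, the density of $Q$ with respect to $P_X\times\mathrm{Leb}$ is at most $3\exp(-t-u/2+2\Lambda^3\Delta^2/H)$ on $\{S>t+u\}$.*

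*(c) The law $Q_2$ has covariate marginal $P_X$, and*
$$
\mathrm{KL}(Q_1\|P)\le\frac{\Delta^2}{H^2},\qquad \mathrm{KL}(Q_2\|P)\le\frac{2\Lambda^2\Delta^2(s+\Delta)}{Hs^2}.
$$

*Proof.* **The first law.** Set $dQ_1/dP=1+(\Delta/H)(\mathbb I\{S>t\}-\alpha)$. Then $Q_1(S>t)=\alpha+\alpha(1-\alpha)\Delta/H$. The likelihood ratio is at most $2$, which gives (b). The KL divergence is at most the $\chi^2$ divergence, which gives (c).

**The second law.** Since $\psi'(1/8)\ge s^2/(8\Lambda)\ge\Delta$, there is $\eta\in(0,1/8]$ with $\psi'(\eta)=\Delta$. It satisfies
$$
\Delta/s^2\le\eta\le\Lambda\Delta/s^2\le\Lambda^2\Delta/H .\tag{4}
$$
Let $G=\{x:-s\le t-h(x)\le\Delta+s\}$. Set $dQ_2/dP=e^{\eta\xi-\psi(\eta)}$ for $x\in G$, and $dQ_2/dP=1$ otherwise. Independence of $\xi$ and $X$ shows that the covariate marginal is unchanged. Since $\psi\ge0$,
$$
\mathrm{KL}(Q_2\|P)=P_X(G)\{\eta\Delta-\psi(\eta)\}\le\frac{\Lambda(\Delta+2s)}H\cdot\frac{\Lambda\Delta^2}{s^2},
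$$
which proves (c).

For (b), each of $G$ and its complement contributes at most $\Lambda/H$ to the density of $S$. On $\{x\in G,\ S>t+u\}$, the logarithm of the joint density is at most
$$
-S+\eta(S-h)\le-t-u/2+\eta(\Delta+s).
$$
By (4), $\eta s\le1+\eta^2s^2\le1+\Lambda\eta\Delta$. Hence $\eta(\Delta+s)\le1+2\Lambda^3\Delta^2/H$. Outside $G$ the joint density is $e^{-S}$. This proves (b).

For (a), let $\mathbb P_\zeta$ be the law of $\xi$ tilted by $e^{\zeta\xi-\psi(\zeta)}$, and let $T$ clip its argument to $[-s,\Delta+s]$. A positive tilt increases every upper tail probability, and $\Delta+s\le H$. Therefore
$$
\begin{aligned}
Q_2(S>t)-\alpha&\ge\frac1{\Lambda H}\int_{-s}^{\Delta+s}\{\mathbb P_\eta(\xi>v)-\mathbb P_0(\xi>v)\}\,dv\\
&=\frac{\mathbb E_\eta T(\xi)-\mathbb E_0T(\xi)}{\Lambda H}
=\frac1{\Lambda H}\int_0^\eta\operatorname{Cov}_\zeta(\xi,T(\xi))\,d\zeta .
\end{aligned}
$$

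Fix $\zeta\in[0,\eta]$ and put $Z=\xi-\psi'(\zeta)$. Assumption 4.2(i) gives $\mathbb E_\zeta Z^2\ge s^2/\Lambda$ and $\mathbb E_\zeta e^{\pm Z/(8s)}\le e^{1/128}$. The latter implies $\mathbb E_\zeta Z^4\le Cs^4$.

Because $\psi'(\zeta)\in[0,\Delta]$, the variable $T(\xi)-\psi'(\zeta)$ has the sign of $Z$ and modulus at least $\min\{|Z|,s\}$. For every $A\ge1$, it follows that
$$
\operatorname{Cov}_\zeta(\xi,T(\xi))\ge A^{-1}\mathbb E_\zeta[Z^2\mathbb I\{|Z|\le As\}]\ge A^{-1}s^2(\Lambda^{-1}-CA^{-2}).
$$
A large constant $A$ makes this at least $cs^2$. Since $\eta s^2\ge\Delta$, part (a) follows. ∎

### B.2 Proof of Theorem 4.1

If $b<0$, then $U(q)\ge0>b$ for all large $q$. In that case $\widehat q_G=\infty$ and both claims hold. Assume $b\ge0$.

Fix $Q$ and $q\in\mathbb R$, and omit the argument $q$. We have $r_Q-U=A_1+A_2$, where
$$
A_1=\mathbb EI_1-N^{-1}\sum_jI_j,\qquad A_2=\mathbb ED_1-n^{-1}\sum_i(D_i+\rho D_i^2).
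$$
Hoeffding's inequality gives $\mathbb P(A_1\ge x/2)\le e^{-Nx^2/2}$ for $x>0$. Since $e^{-v-v^2}\le1-v$ for $|v|\le1/2$,
$$
\mathbb Ee^{n\rho A_2}\le e^{n\rho\mathbb ED_1}(1-\rho\mathbb ED_1)^n\le1 .
$$
Thus $\mathbb P(A_2\ge x/2)\le e^{-n\rho x/2}$.

The event $\widehat q_G<q$ implies $U(q)\le b$. Whenever $r_Q(q)>b+x$, we therefore have
$$
\mathbb P(\widehat q_G<q)\le e^{-Nx^2/2}+e^{-n\rho x/2}.
$$
The function $r_Q$ is nonincreasing and right-continuous. Hence $\{r_Q(\widehat q_G)>b+x\}$ is empty or a countable increasing union of such events, and obeys the same bound. Integration over $x>0$ gives
$$
\mathbb E\{r_Q(\widehat q_G)-b\}_+\le\sqrt{\pi/(2N)}+2/(n\rho)\le\delta .
$$
This proves the second claim. The first follows because the miscoverage is $\mathbb Er_Q(\widehat q)\le\mathbb Er_Q(\widehat q_G)$. ∎

### B.3 Proof of Theorem 4.3

All probabilities are under $P$. We bound the upper tail of $\widehat q_G$ and then integrate it.

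**Step 1 (consequences of the tuning).** Let $\gamma(x)=x(s+x)/s^2$, so that $n_*=H/\gamma(W)$. We have $w\le W\le H$ and
$$
\frac1{aB}\le a,\qquad \frac{\gamma(W)}{aB}\le3\gamma(w).\tag{5}
$$
Indeed, if $H\tau\le1$, then $1/(aB)=a$ and $s+W\le3s$. If $H\tau>1$, then $1/(aB)=a^2$ and $\gamma(aW)\ge a^2\gamma(W)$.

Since $1\le W\le\Lambda s^2$, we also have $(s+W)^2/s^2\le4\Lambda W$. Consequently,
$$
\delta\le\frac{2\sqrt{W/B}}H+\frac{4(s+W)^2}{aBHs^2}\le\frac{18\Lambda w}H.\tag{6}
$$
In particular, $b\ge\alpha/2$ for large $B$.

Put $c_0=1/(768\Lambda)$, $K=c_0/a$, $\kappa=KH$ and $\theta=\kappa/n$. By (5),
$$
\kappa/N\le w/H,\qquad\theta\le3c_0\gamma(w),\qquad Kw=c_0W .\tag{7}
$$

**Step 2 (a short interval of thresholds).** Fix $q\in\mathbb R$. Define
$$
\bar I=\mathbb I\{h>q-2w\},\qquad \bar D=\mathbb I\{S>q\}-\mathbb I\{h>q-w/2\},\qquad\varphi(v)=v+\rho v^2 .
$$
The function $\varphi$ is increasing on $\{-1,0,1\}$. As $|\widehat h-h|\le w/4$,
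$$
\sup_{q'\in[q,q+w/4]}U(q')\le V_1+V_2,\qquad V_1=N^{-1}\sum_j\bar I_j,\quad V_2=n^{-1}\sum_i\varphi(\bar D_i).
$$

Let $p_\pm=\mathbb P(\bar D=\pm1)$. Conditioning on $\xi$ and using Lemma B.1(b) gives
$$
p_+\le\frac\Lambda H\mathbb E(\xi-w/2)_+\le\frac{\Lambda s}He^{-w^2/(64\Lambda s^2)},\qquad
p_-\le\frac\Lambda H\mathbb E(w/2-\xi)_+\le\frac{\Lambda(s+w)}H .
$$
It follows that
$$
\mathbb E(V_1+V_2)=r_P(q)+\mathbb P(q-2w<h\le q-w/2)+\rho(p_++p_-)\le r_P(q)+3\Lambda w/H .
$$

Hoeffding's lemma and (7) give $\log\mathbb Ee^{\kappa V_1}\le\kappa(\mathbb EV_1+w/H)$. For $V_2$, use $\log z\le z-1$ together with the following inequalities for $v\ge0$:
$$
e^v-1-v\le v(e^v-1),\qquad e^{-v}-1+v\le v\min\{1,v\}.
$$
They yield
$$
\log\mathbb Ee^{\kappa V_2}\le\kappa\bigl[\mathbb EV_2+2p_+(e^{2\theta}-1)+p_-\min\{1,\theta\}\bigr].
$$
The last two terms in the bracket are at most $Cw/H$, in each of two cases.

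- If $w\le s$, then (7) gives $\theta\le w/s\le1$, while $p_\pm\le2\Lambda s/H$.
- If $w>s$, then (7) gives $2\theta\le w^2/(64\Lambda s^2)$. Hence $p_+e^{2\theta}\le\Lambda w/H$, while $p_-\le2\Lambda w/H$.

By Cauchy–Schwarz, $\mathbb Ee^{\kappa(V_1+V_2)/2}\le(\mathbb Ee^{\kappa V_1}\,\mathbb Ee^{\kappa V_2})^{1/2}$. Markov's inequality and (6) now give
$$
\mathbb P\Bigl(\sup_{[q,q+w/4]}U>b\Bigr)\le\exp\Bigl(-\frac K2\bigl[H\tau+H\{\alpha-r_P(q)\}-Cw\bigr]\Bigr).\tag{8}
$$

Set $M=8\Lambda/\alpha$. For $q=t+u$ with $0\le u\le MH$, Lemma B.1(a) gives $H\{\alpha-r_P(q)\}\ge cu$. The right side of (8) is then at most $\omega e^{-cKu}$, where
$$
\omega=C\quad\text{if }H\tau\le1,\qquad \omega=e^{-K/8}\quad\text{if }H\tau>1 .
$$
The first case uses $Kw\le2c_0$. The second uses $H\tau\ge W/2$ and $Cw\le W/4$, which holds for large $B$.

**Step 3 (large thresholds).** Let $u\ge MH$. Almost surely, all the $I_j$ vanish on $[t+u,\infty)$. On this half-line, $U(q)$ is $(1+\rho)$ times the fraction of scores above $q$, and is nonincreasing. Thus $\widehat q_G>t+u$ requires at least $n\alpha/4$ scores above $t+u$.

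Put $y=uH/(16\Lambda s^2)$, so that $y\ge8/\alpha$. Lemma B.1(b) gives $r_P(t+u)\le\mathbb P(\xi>u/2)\le e^{-y}$. Also $n\ge Bn_*\ge Bs^2/(2H)$. Therefore
$$
\mathbb P(\widehat q_G>t+u)\le2^ne^{-n\alpha y/4}\le e^{-n\alpha y/8}\le e^{-cBu}.
$$

**Step 4 (integration).** For $0\le u<MH$, cover $[t+u,t+MH]$ by consecutive intervals of length $w/4$. The bounds from Step 2 form a geometric series, whose ratio is bounded away from one because $Kw\ge c_0$. Combining this with Step 3 gives
$$
\mathbb P(\widehat q_G>t+u)\le C\omega e^{-cKu}+e^{-cBu}\qquad(u\ge0).
$$
Take $B$ large enough that $cK\ge4$ and $cB\ge4$. By Assumption 4.2(iv),
$$
\mathbb E\{L_0(\widehat q_G)/\ell-1\}_+^2
\le2\Lambda^2\int_0^\infty ue^{2u}\,\mathbb P(\widehat q_G>t+u)\,du
\le C(\omega K^{-2}+B^{-2}).
$$
If $H\tau\le1$, then $K^2=c_0^2B$. Otherwise $K^3=c_0^3B$ and $\omega\le8/K$. In both cases the bound is at most $C/B$.

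The main claim follows from the monotonicity of $L_0$ and the inequality $(\max\{x,y\}-1)^2\le(x-1)^2+(y-1)_+^2$.

**Step 5 (the plug-in anchor).** At each $q$, the plug-in distribution function is an average of $m$ independent $[0,1]$-valued variables with mean $1-r_P(q)$. Hoeffding's inequality and Lemma B.1(a) give
$$
\mathbb P(|q_0-t|>u)\le2e^{-cmu^2/H^2}\qquad(0<u\le H/2).
$$
By Chebyshev's inequality, the $(1-\alpha)$-quantile of $\xi$ has modulus at most $Cs$. Assumption 4.2(ii) then gives $|q_0-t|\le CH$ almost surely. After decreasing $c$, the tail bound therefore holds for all $u>0$. Integrating as in Step 4, with $m\ge BH^2$, gives $\mathbb E\{L_0(q_0)/\ell-1\}^2\le C/B$. ∎

### B.4 Proof of Theorem 4.4

**Step 1 (validity forces large sets under the alternatives).** Let $Q$ be either law from Lemma B.2. Consider a measurable set $A\subset\mathcal X\times\mathbb R^d$ of finite size $L=(P_X\times\mathrm{Leb})(A)$. Split $A$ according to whether $S\le t$, $t<S\le t+u$ or $S>t+u$. Parts (a) and (b) of the lemma give
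$$
Q(A)\le1-\alpha-\frac{c_1\Delta}H+\frac{2\Lambda u}H+3L\exp\Bigl(-t-\frac u2+\frac{2\Lambda^3\Delta^2}H\Bigr).
$$

Choose $u=4\Lambda^3\Delta^2/H+2\log(1+L/\ell)$. By Lemma B.1(c), the last term is at most $3\ell e^{-t}\le3\Lambda/H$.

Apply this to $A=\{(x,y):y\in\widehat C(x)\}$, with the data drawn from $Q$ and the size still computed under $P_X$. Validity gives $\mathbb E_QQ(A)\ge1-\alpha-\tau$. Hence
$$
4\Lambda\,\mathbb E_Q\log(1+L/\ell)\ge c_1\Delta-8\Lambda^4\Delta^2/H-3\Lambda W .
$$
This also holds if $L$ is infinite with positive probability. There are therefore constants $c_2,c_3>0$ and $C_1\ge1$ such that
$$
\mathbb E_Q\log(1+L/\ell)\ge c_2\Delta\qquad\text{whenever }C_1W\le\Delta\le c_3H .\tag{9}
$$
We may take $C_1\ge4/c_2$.

**Step 2 (change of measure).** We use the Donsker–Varadhan inequality (Boucheron et al., 2013, Chapter 4): for probability laws $\mathbf P,\mathbf Q$ with finite divergence and any $Z\ge0$,
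$$
\log\mathbb E_{\mathbf P}e^Z\ge\mathbb E_{\mathbf Q}Z-\mathrm{KL}(\mathbf Q\|\mathbf P).
$$
For the laws of the full data, the divergence is $J=n\,\mathrm{KL}(Q\|P)+m\,\mathrm{KL}(Q_X\|P_X)$. Thus (9) gives
$$
\log\mathbb E_P(1+L/\ell)\ge c_2\Delta-J .\tag{10}
$$

If $n+m\le BN_*$, take $Q=Q_1$. Marginalization does not increase KL divergence, so
$$
J\le N\Delta^2/H^2\le B\Delta^2/W .
$$
If $n\le Bn_*$, take $Q=Q_2$. The unlabeled data contribute nothing, so
$$
J\le2\Lambda^2B\,\frac{\Delta^2(s+\Delta)}{W(s+W)} .
$$
Since $\Delta\ge W$, both cases give $J\le2\Lambda^2B\Delta^3/W^2$.

**Step 3 (choice of the perturbation).** Set
$$
\Delta=\min\Bigl\{c_3H,\ \frac{\sqrt{c_2}}{2\Lambda}\frac W{\sqrt B}\Bigr\}.
$$
Then $J\le c_2\Delta/2$. Moreover, $\Delta\ge C_1W$ once $B$ and $W/H=\tau+H^{-1}$ are small enough. By (10) and $c_2\Delta\ge4$,
$$
\mathbb E_PL/\ell\ge e^{c_2\Delta/2}-1\ge e^{c_2\Delta/4}.
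$$
A mean and a median differ by at most one standard deviation, which completes (3). The case $n\le Bn_*$ used validity only at $Q_2$, whose covariate marginal is $P_X$. ∎

### B.5 Proof of Corollary 4.5

The method $\{y:S'(x,y)\le q_L\}$ uses no unlabeled data. By exchangeability, its coverage is at least
$$
\frac{\lceil n(1-\alpha-\tau)\rceil}{n+1}\ge1-\alpha-\tau',\qquad\tau'=\tau+\frac1{n+1}.
$$
Let $W'=1+H\tau'\ge W$. Then $nW'/H^2\le n/N_*+1/H=B$. Theorem 4.4, applied with $m=0$ and tolerance $\tau'$, bounds the expected size of this method from below. Every method that contains it has at least the same expected size. ∎

### B.6 Proof of Proposition 4.6

If $q_U<q$, the fraction of calibration scores above $q$ is at most $\alpha-\tau$. Hoeffding's inequality and the right-continuity argument of Section B.2 give
$$
\mathbb P_Q\bigl(r_Q(q_U)>\alpha+x\bigr)\le e^{-2nx^2}\qquad(x>0).
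$$
Hence $\mathbb E_Q\{r_Q(q_U)-\alpha\}_+\le n^{-1/2}\le\tau/2$.

Since $b=\alpha+\tau/2-\delta\ge\alpha$,
$$
r_Q(\min\{\widehat q,q_U\})\le\max\{r_Q(\widehat q_G),b\}+\{r_Q(q_U)-\alpha\}_+ .
$$
Theorem 4.1 now bounds the miscoverage by $\alpha+\tau$. In the absence of ties, the coverage is at most $\lceil n(1-\alpha+\tau)\rceil/(n+1)$, which gives the upper bound.

Finally, on $\{q_U\ge t\}$ the replacement does not increase $(L/\ell-1)^2$. On $\{q_U<t\}$ the new value of this quantity is at most one. Hoeffding's inequality gives $\mathbb P_P(q_U<t)\le e^{-2n\tau^2}$. ∎
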